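# THE BEST GUARANTEED SAVING FROM COORDINATE SELECTION IN GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

This paper determines how many updates a coordinate selection plan for Gibbs sampling can be guaranteed to save over uniform random selection. The guarantee is to hold for all positive, finite-state Markov random fields on a given connected graph with $m\ge3$ vertices and degrees $d_i$. Let $\kappa=m^{-1}\sum_i d_i/(d_i+1)$. Omitting the updates that idempotency and commutativity make redundant reproduces $t$ random steps with about $\kappa t$ updates. We show that no plan can guarantee more. For each large $t$ we construct a field, with large coordinate state spaces, on which random selection is near equilibrium after $t$ steps, whereas from one starting state every plan needs $\kappa t-O(\sqrt t)$ updates, even if it knows the field and adapts to the sample path. Moreover, a sequence of updates that is chosen without reference to the field and can always replace $t$ random steps must contain, up to the two identities, a typical stretch of nearly $t$ random steps. For plans that ignore the sample path, and in the limit of slow convergence, the best guaranteed factors for the convergence rate and for the variance of the sample mean are $1/\kappa$ and $\kappa$. These last two limitations already appear for Ising models with external fields.

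*Key words and phrases.* Coordinate selection, Gibbs sampling, lower bound, Markov random field, partially commutative words.

## Introduction

Fishman (1996) compares five plans for choosing coordinates in Gibbs sampling. His analysis rests on two identities: each coordinate update is idempotent, and updates at nonneighboring coordinates commute. His Plan 1 chooses coordinates independently at random. His Plan 2, which also appears in Amit and Grenander (1991), forbids immediate repetition. His Theorem 8 shows that for $m>2$ Plan 2 improves on Plan 1 whatever the target, although it multiplies the variance of the sample mean by no less than $1-1/m$. His deterministic Plan 5 can gain more, but only under conditions on eigenvalues. The present paper asks how far an unconditional improvement can go when the neighborhood system is known and every plan is allowed.

The later literature mainly compares random selection with particular deterministic plans. For two coordinates, alternation is preferable to uniform random selection [Greenwood, McKeague and Wefelmeyer (1998), Andrieu (2016), Qin and Jones (2022)]. For certain slowly converging Gaussian targets, a fixed order gains a factor near two [Roberts and Sahu (1997)]. For other targets, either method can be much the faster [Roberts and Rosenthal (2016), He, De Sa, Mitliagkas and Ré (2016)]. General comparison inequalities appear in Guo, Kara and Zhang (2018), Gaitonde and Mossel (2024), Blanca and Rafid (2026) and Kwon (2026). In particular, Kwon shows that two is the largest gain in spectral gap per update that a fixed order can achieve on a favorable target. Our concern is the least favorable target and the best of all plans. We know of no earlier solution of this problem for more than two coordinates.

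Section 1 introduces words of updates and the constant $\kappa$. Section 2 describes Plan 6, which omits the redundant steps of Plan 1 and thereby saves the fraction $1-\kappa$. This observation is elementary, and the main work of the paper lies in the converse. Section 3 sets out the criteria for comparing plans.

Section 4 constructs fields whose states record the order of past updates. It uses them to show that no plan, adaptive or not, can guarantee a larger saving in total variation. It also shows that any replacement for Plan 1 that works for all fields must, in effect, run Plan 1. Sections 5 and 6 show that, for nonadaptive plans and slowly converging fields, the same constant governs the convergence rate and the variance.

Several ingredients have precedents. The algebra of partially commuting words goes back to Cartier and Foata (1969), and Apt (1999) uses the same two identities to omit steps in constraint propagation. The set of blocked coordinates in Plan 6 is the roof of a random heap, as in Vershik, Nechaev and Bikbov (2000). Sites that pass on their histories are familiar from distributed computing; related constructions include the asynchronous automata of Zielonka (1987) and the update system of Collina and D'Andrea (2015). He, De Sa, Mitliagkas and Ré (2016) use steeply increasing weights to make a Gibbs sampler memorize a permutation, and their two-islands example is an antecedent of the bottleneck in Section 5.

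We rely on two standard inequalities, due to McDiarmid (1989) and Harris (1960), respectively.

**THEOREM 0.** (a) *Let $Y$ be a function of $t$ independent random variables that changes by at most $c$ when one of them is changed. For $\lambda>0$, each of $\operatorname{pr}(Y\ge \mathrm EY+\lambda)$ and $\operatorname{pr}(Y\le \mathrm EY-\lambda)$ is at most $\exp(-2\lambda^2/(tc^2))$.*

(b) *If $A_1,\dots,A_k$ are decreasing events determined by finitely many independent bits, then $\operatorname{pr}(\bigcap A_j)\ge\prod\operatorname{pr}(A_j)$.*

## 1. Basic notation

Throughout, $G$ is a connected graph on $\mathscr M=\{1,\dots,m\}$, with $m\ge3$. Coordinate $i$ has the neighborhood $\mathscr G_i$, which excludes $i$, and degree $d_i$. Put $\Delta:=\max d_i$.

A *field on $G$* is a strictly positive probability mass function $\pi$ on a product $\mathscr S_1\times\cdots\times\mathscr S_m$ of finite sets, each with at least two elements, such that the conditional distribution of coordinate $i$ given the rest depends only on the coordinates in $\mathscr G_i$. The sets $\mathscr S_i$ may vary from field to field.

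An *update* of $i$ redraws that coordinate from its conditional distribution. Its transition matrix $P_i$ is an orthogonal projection on $L^2(\pi)$, and we write $P_i^\perp:=1-P_i$. Then

$$P_i^2=P_i,\qquad P_iP_j=P_jP_i\quad\text{for } j\notin\mathscr G_i. \tag{1}$$

A *word* is a finite sequence $v=v_1\cdots v_n$ of coordinates. It has length $|v|=n$ and transition matrix $P_v:=P_{v_1}\cdots P_{v_n}$. Write $v\equiv v'$ if one word can be turned into the other by the moves $ii\leftrightarrow i$ and, for $j\notin\mathscr G_i$, $ij\leftrightarrow ji$. By (1), equivalent words have the same matrix for every field on $G$. We say that $v$ *contains* $u$ if $v\equiv aub$ for some words $a$ and $b$, possibly empty.

An occurrence of $i$ in $v$ is *redundant* if $i$ has occurred before and no member of $\mathscr G_i$ has occurred since its previous occurrence. Let $\ell_i(v)$ count the nonredundant occurrences of $i$, and let $\ell(v):=\sum_i\ell_i(v)$. Deleting all redundant occurrences gives the *pruned word* $\bar v$, of length $\ell(v)$.

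Fix positive selection probabilities $w_1,\dots,w_m$ with sum one, and write $w(A):=\sum_{i\in A}w_i$. Define

$$\kappa_i:=\frac{w_i\,w(\mathscr G_i)}{w_i+w(\mathscr G_i)},\qquad \kappa:=\sum_{i=1}^m\kappa_i .$$

For uniform selection,

$$\kappa=1-\frac1m\sum_{i=1}^m\frac1{d_i+1}. \tag{2}$$

The sum in (2) is the lower bound of Caro (1979) and Wei (1981) for the independence number of $G$. Expression (2) equals $1-1/m$ for the complete graph, $2/3$ for the circle and $4/5$ for the periodic square lattice. For a star it tends to $1/2$ as $m\to\infty$.

Unless stated otherwise, $C$ and the constants implied by $O(\cdot)$ depend only on $G$ and $w$. The value of $C$ may change between occurrences.

## 2. Random coordinate selection with pruning

Let $I_1,I_2,\dots$ be independent draws from $w$. Plan 1 updates these coordinates in turn, and its one-step matrix is $L:=\sum_iw_iP_i$.

**PROPOSITION 1.** (a) *Equivalent words have the same $\ell_i$. Also, $\ell_i(aub)\ge\ell_i(u)$ and $\ell_i(uv)\ge\ell_i(u)+\ell_i(v)-1$.*

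(b) *The word $\bar v$ is equivalent to $v$ and has no redundant occurrences.*

(c) *The variable $Y_t:=\ell(I_1\cdots I_t)$ satisfies $\kappa t\le \mathrm EY_t\le\kappa t+m$, and for $\lambda>0$,*

$$\max\{\operatorname{pr}(Y_t\le\kappa t-\lambda),\ \operatorname{pr}(Y_t\ge\kappa t+m+\lambda)\}\le\exp\left(-\frac{2\lambda^2}{t(\Delta+1)^2}\right). \tag{3}$$

PROOF. Erase all letters outside $\{i\}\cup\mathscr G_i$. Then $\ell_i$ is the number of runs of $i$ in what remains. Neither move changes this number, and concatenation merges at most one pair of runs. This gives (a).

A redundant letter can be commuted back to its previous occurrence and absorbed there. Doing so from right to left gives $\bar v\equiv v$. Hence $\ell(\bar v)=\ell(v)=|\bar v|$, which gives (b).

Put $a_i:=w_i+w(\mathscr G_i)$. Position $k$ holds a nonredundant $i$ with probability $\kappa_i+(w_i^2/a_i)(1-a_i)^{k-1}$. Summation gives the bounds on $\mathrm EY_t$. Inserting a letter $j$ into a word raises $\ell_i$ by 0 or 1 if $i\in\{j\}\cup\mathscr G_j$, and leaves it unchanged otherwise. Replacing a letter therefore changes $\ell$ by at most $\Delta+1$, and Theorem 0(a) gives (3). □

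Pruning can be carried out during sampling by maintaining the set $B$ of coordinates whose update would be redundant. We continue Fishman's numbering of plans.

**PLAN 6.**

- $B\leftarrow\varnothing$.
- For $k=1,2,\dots$:
  - Draw $I_k$ from $w$.
  - If $I_k\notin B$, update coordinate $I_k$ and set $B\leftarrow(B\cup\{I_k\})\setminus\mathscr G_{I_k}$.

Only updates count as *steps*; no plan is charged for choosing its coordinates. For uniform selection on the complete graph, Plan 6 is Fishman's Plan 2. Proposition 1 has the following consequence.

**COROLLARY 2.** *For every field on $G$, Plan 6 stopped after $t$ draws has transition matrix $L^t$. It takes $Y_t$ steps, where $Y_t$ satisfies* (3).

## 3. Figures of merit

A *nonadaptive plan* is a random sequence $J_1,J_2,\dots$ of coordinates that is independent of the initial state and of the randomness used in the updates. Its law may depend on $\pi$. Plans 1 through 6 are of this kind.

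An *adaptive plan* may use $\pi$, the entire past and additional randomness to choose each coordinate and to decide when to stop. It stops with probability one and returns its current state $S$. We denote its word of updates by $W$.

The first criterion is the number of steps needed to come close to $\pi$ in total variation. For Plan 1, put

$$V(t):=\max_x\|L^t(x,\cdot)-\pi\|_{\rm TV}.$$

The other two criteria follow Fishman (1996) and concern nonadaptive plans. With $Q^{(n)}:=\mathrm EP_{J_1\cdots J_n}$, the *convergence rate* is

$$r:=\liminf_{n\to\infty}\ -\frac1n\ln\max_{x,y}|Q^{(n)}(x,y)-\pi(y)|.$$

Let $g$ have mean zero and variance one under $\pi$, and let $S_0,S_1,\dots$ be the successive states when $S_0$ has law $\pi$. The *asymptotic variance* is

$$T:=\limsup_{n\to\infty}\ n\operatorname{var}\Big(\frac1n\sum_{k=1}^ng(S_k)\Big).$$

A subscript on $r$ or $T$ identifies the plan. If $\beta$ is the second largest eigenvalue of the positive semidefinite operator $L$, then

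$$r_1=-\ln\beta\ge1-\beta,\qquad T_1=2\langle g,(1-L)^{-1}g\rangle-1\le\frac2{1-\beta}. \tag{4}$$

A nonconstant test function of coordinate $i$ alone gives $\beta\ge1-w_i$, as in Fishman's Theorem 3. Hence $\beta\ge1-1/m$, and

$$r_1\le1/(m-1). \tag{5}$$

## 4. Adaptive coordinate selection

Call a word a *sweep* if every coordinate occurs in it, and *rich* if it is a concatenation of $2m$ sweeps. When $k$ coordinates are still missing from a sweep, the next draw supplies one with probability at least $k\min w_i$. Markov's inequality therefore gives

$$\operatorname{pr}(I_1\cdots I_h\text{ is not rich})\le h_0/h,\qquad h_0:=\frac{2m(1+\ln m)}{\min w_i}. \tag{6}$$

Theorem 3 shows that a field can make the occurrence of prescribed words the condition for reaching equilibrium.

**THEOREM 3.** *Let $\mathscr E$ be any set of nonempty words, let $N\ge1$ be an integer and let $\varepsilon>0$. There are a field $\pi$ on $G$, with pair interactions only, and states $x^0$ and $x^*$ such that $\pi(x^*)\ge1-\varepsilon$ and the following hold.*

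(a) *If $v=aub$, where $u\in\mathscr E$, $a$ and $b$ are rich and $|v|\le N$, then $P_v(x,x^*)\ge1-\varepsilon$ for every state $x$.*

(b) *Every adaptive plan started at $x^0$ satisfies*
$$\operatorname{pr}(S=x^*,\ |W|\le N,\ W\text{ contains no member of }\mathscr E)\le\varepsilon .$$

PROOF. *Step 1: Terms.* For each $i$, introduce a symbol $o_i$, called an $i$-term of depth 0. If $\xi_j$ is a $j$-term for each $j\in\mathscr G_i$, then the formal expression $\xi=F_i(\xi_j:j\in\mathscr G_i)$ is an $i$-term. Its arguments are $\xi[j]:=\xi_j$, and its depth exceeds their largest depth by one. Write $\xi\preceq\zeta$ if $\xi$ is a subterm of $\zeta$, and $\xi\prec\zeta$ if it is a proper subterm.

The *free run* along a word $v$ starts from a vector $y$ in which each $y_i$ is an $i$-term. At each letter $i$ it replaces component $i$ by $F_i$ of the current neighboring components. Let $\tau_k$ denote the term written at position $k$. Free runs have four properties.

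(i) If $k<l$ and $v_k,v_l$ are equal or adjacent, then $\tau_k\preceq\tau_l$. The relation is strict if the letters are adjacent, or if they are equal and a neighbor occurs between them.

(ii) After $m-1$ sweeps following position $k$, the term $\tau_k$ is a subterm of every component. It is a proper subterm of every term written thereafter.

(iii) A proper subterm of $\tau_l$ either is a subterm of a component of $y$, or equals $\tau_k$ for some $k<l$ such that a neighbor of $v_k$ occurs at a position in $(k,l]$.

(iv) A redundant letter leaves the vector unchanged. Along a word without redundant letters, the terms written are distinct.

To prove (i), use induction on $l-k$. If some intermediate letter is equal or adjacent to each of $v_k$ and $v_l$, apply the hypothesis twice. If not, then either $\tau_k=\tau_l$ or $\tau_k$ is an argument of $\tau_l$. Strictness holds because terms at different coordinates differ. Property (ii) follows by applying (i) along paths in $G$, one edge per sweep. Property (iii) follows by induction on $l$. The first part of (iv) is immediate, and the second follows from (i).

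*Step 2: Records.* Consider a free run from any vector along $au$, where $a$ is a concatenation of $m$ sweeps and $u\in\mathscr E$. Call the set $Z$ of terms written during $u$ a *record* of $u$. We claim that

$$\tau\preceq\sigma\preceq\tau'\ \text{ and }\ \tau,\tau'\in Z\quad\Longrightarrow\quad\sigma\in Z. \tag{7}$$

Let $y'$ be the vector after the first sweep of $a$, and let $z$ be the vector after all of $a$. By (ii), every component of $y'$ is a proper subterm of $\tau$.

Suppose that $\tau$ were a proper subterm of a component of $z$. Apply (iii) to the run from $y'$. Since $\tau$ is not a subterm of a component of $y'$, it was written at a position of $a$ that is followed, within $a$, by a neighboring letter. But $\tau$ is written again at the same coordinate during $u$, contrary to the strict relation in (i). Thus $\tau$ is not a proper subterm of any component of $z$.

If $\sigma\notin Z$, then (iii), applied to the run from $z$ along $u$, makes $\sigma$ a subterm of a component of $z$. Since $\tau\prec\sigma$, this is impossible, and (7) follows.

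*Step 3: Reading a record.* Call a term *marked* if it has depth $N+1$, or if it has all members of some record as subterms. Put $x^0:=(o_1,\dots,o_m)$. Its components are unmarked. We claim that

$$\begin{gathered}\text{if }|v|\le N\text{ and the free run from }x^0\text{ along }v\text{ writes a marked term,}\\ \text{then }v\text{ contains a member of }\mathscr E.\end{gathered} \tag{8}$$

By (iv), we may assume that $v=\bar v$. The terms $\sigma_1,\dots,\sigma_n$ written along $v$ are then distinct, and their depths are at most $N$. The marked one therefore has as subterms all members of a record $Z$ of some $u\in\mathscr E$. These members have positive depth, so by (iii) they are among the $\sigma_p$. Partition the positions of $v$ into

$$A_2:=\{p:\sigma_p\in Z\},\qquad A_3:=\{p\notin A_2:\tau\preceq\sigma_p\text{ for some }\tau\in Z\}$$

and the remainder $A_1$. By (iv), the members of $Z$ correspond one-to-one to the positions of $\bar u$. Rearrange $v$ by listing $A_1$ in its original order, then $A_2$ in the order of $\bar u$, and then $A_3$ in its original order. The result has the form $a'\bar ub'$.

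Suppose that $p<q$ carry equal or adjacent letters, so that $\sigma_p\prec\sigma_q$. If $p\notin A_1$, then $q\notin A_1$. If $p\in A_3$, then (7) excludes $q\in A_2$. If both positions lie in $A_2$, then (i), applied along $\bar u$, shows that $\sigma_p$ is written before $\sigma_q$ there as well. Hence the rearrangement inverts only pairs of distinct nonadjacent letters, and it can be effected by swaps of consecutive such letters. It follows that $v\equiv a'\bar ub'\equiv a'ub'$, which proves (8).

*Step 4: The field.* Let $\mathscr S_i$ consist of the finitely many $i$-terms of depth at most $N+1$, together with a symbol $*$. Put $K_1:=\Delta(N+1)+1$ and $K_2:=\Delta K_1+1$. For each edge $\{i,j\}$, define

$$H_{ij}(x):=\begin{cases}1+\operatorname{depth}(x_j),&\text{if }x_i[j]=x_j,\\ 1+\operatorname{depth}(x_i),&\text{if }x_j[i]=x_i,\\ K_1,&\text{if one of }x_i,x_j\text{ is }*\text{ and the other is a marked term},\\ K_2,&\text{if }x_i=x_j=*,\\ 0,&\text{otherwise.}\end{cases}$$

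The cases are mutually exclusive, and the first two give values of at most $N+1$. Let $\pi(x)$ be proportional to $\exp(\lambda\sum H_{ij}(x))$, the sum being over edges. The conditional distribution of coordinate $i$ has a unique mode in each of the three possible situations.

- If some neighbor holds $*$, the mode is $*$. It scores at least $K_2$ on the edges at $i$, whereas a term scores at most $\Delta K_1$.
- If no neighbor holds $*$ but some neighbor is marked, the mode is again $*$. It scores at least $K_1$, whereas a term scores at most $\Delta(N+1)$.
- If all neighbors hold unmarked terms, the mode is $F_i(x_j:j\in\mathscr G_i)$, which belongs to $\mathscr S_i$. Indeed, the edge $\{i,j\}$ scores at most $1+\operatorname{depth}(x_j)$, with equality exactly when $x_i[j]=x_j$.

The state $x^*:=(*,\dots,*)$ is the unique maximizer of $\sum H_{ij}$. Choose $\lambda$ so large that $\pi(x^*)\ge1-\varepsilon$ and every update returns its mode with probability at least $1-\varepsilon/N$. Under any plan, the probability that one of the first $N$ updates misses its mode is then at most $\varepsilon$. It remains to examine runs in which every update returns its mode.

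*Step 5: Conclusion.* Such a run from $x^0$ is free until it writes a marked term, and it cannot write $*$ before then. Thus (8) gives (b).

For (a), call an update an *alarm* if it writes $*$ or a marked term. After an alarm at $i$, that coordinate keeps its value until some neighbor $j$ is updated, and $j$ receives $*$. In turn, $j$ keeps $*$ until one of its neighbors is updated and also receives $*$. Two adjacent symbols $*$ are permanent, and each further sweep extends the permanent set until it is $\mathscr M$. Therefore $m$ sweeps after an alarm lead to $x^*$, where the run stays.

Suppose that no alarm occurs by the end of the first $m-1$ sweeps of $b$. Up to that point no update has seen a neighboring $*$. The terms written are thus those of a free run, started from $x$ with each $*$ replaced by the corresponding $o_i$. The terms written during $u$ form a record. By (ii), the last term written in those $m-1$ sweeps is marked, a contradiction. So an alarm occurs while at least $m$ sweeps remain, and (a) follows. □

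The first application matches Corollary 2 to within order $\sqrt t$.

**THEOREM 4.** *Let $0<\varepsilon<1$. There is a constant $C_\varepsilon$, depending only on $G$, $w$ and $\varepsilon$, with the following property. For every sufficiently large $t$ there are a field on $G$ with $V(t)\le\varepsilon$ and a state $x^0$ from which every adaptive plan satisfies*

$$\|\operatorname{pr}(S\in\cdot)-\pi\|_{\rm TV}\ \ge\ \operatorname{pr}\big(|W|\le\kappa t-C_\varepsilon\sqrt t\,\big)-\varepsilon .$$

PROOF. Put $\varepsilon':=\varepsilon/4$, $h:=\lceil h_0/\varepsilon'\rceil$, $s:=t-2h$ and

$$n:=\kappa s-(\Delta+1)\sqrt{\tfrac12s\ln(1/\varepsilon')}.$$

Apply Theorem 3 with $N=t$, with tolerance $\varepsilon'$, and with $\mathscr E$ the set of words $u$ of length $s$ for which $\ell(u)>n$.

Split $I_1\cdots I_t$ into pieces of lengths $h$, $s$ and $h$. By (3), (6) and Theorem 3(a), $L^t(x,x^*)\ge1-4\varepsilon'$ for all $x$. Since $\pi(x^*)\ge1-\varepsilon'$, we have $V(t)\le\varepsilon$.

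By Proposition 1(a), a word that contains a member of $\mathscr E$ has length greater than $n$. Theorem 3(b) gives $\operatorname{pr}(S=x^*)\le\operatorname{pr}(|W|>n)+\varepsilon'$. The distance from $\pi$ is therefore at least $\operatorname{pr}(|W|\le n)-2\varepsilon'$. Finally, $n\ge\kappa t-C_\varepsilon\sqrt t$ for a suitable $C_\varepsilon$. □

The second application concerns the form of a plan that works for all fields. Let $W_1,W_2,\dots$ be random finite words, drawn before sampling, whose laws do not depend on the field. Call this sequence a *substitute for Plan 1* if

$$\max_x\|\mathrm EP_{W_t}(x,\cdot)-\pi_t\|_{\rm TV}\to0$$

for every sequence of fields $\pi_t$ on $G$ along which $V(t)\to0$. By Corollary 2, the pruned words of Plan 6 form a substitute with $|W_t|/t\to\kappa$ in probability.

**THEOREM 5.** *Let $(W_t)$ be a substitute for Plan 1, and let $s_t\ge1$ be integers with $t-s_t\to\infty$. Let $\mathscr E_t$ be any sets of words of length $s_t$ such that $\operatorname{pr}(I_1\cdots I_{s_t}\in\mathscr E_t)\to1$. Then*

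$$\operatorname{pr}(W_t\text{ contains a member of }\mathscr E_t)\to1 .$$

*Suppose also that $s_t/t\to1$ and that $|W_t|/t\to\kappa$ in probability. Then for each $\eta>0$, with probability tending to one, $W_t\equiv aub$ for some $u\in\mathscr E_t$ and some $a,b$ with $|a|+|b|\le\eta t$.*

PROOF. Choose $N_t\ge t$ with $\operatorname{pr}(|W_t|>N_t)\le1/t$. Let $\pi_t$ be the field of Theorem 3 for $\mathscr E_t$, $N_t$ and $\varepsilon=1/t$. By (6) and Theorem 3(a), $V(t)\to0$. Hence the word $W_t$ carries $x^0$ to $x^*$ with probability tending to one. Theorem 3(b) gives the first assertion.

For the second, (3) permits us to restrict $\mathscr E_t$ to words with $\ell(u)\ge\kappa s_t-t^{2/3}$. If $W_t\equiv aub$, we may take $a$ and $b$ pruned. Proposition 1(a) then gives $|a|+|b|\le|W_t|-\ell(u)+2m$, and the right-hand side is $o(t)$ in probability. □

Because the sets $\mathscr E_t$ are arbitrary, a substitute must exhibit every high-probability property of randomly selected coordinates, up to equivalence and added letters at its ends. In this sense Plan 6 is the only shortest substitute. In particular, one cannot economize much on randomness.

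**COROLLARY 6.** *If $W_t$ takes at most $e^{o(t)}$ values, each of length at most $e^{o(t)}$, then $(W_t)$ is not a substitute for Plan 1.*

PROOF. Choose a coordinate $j$ with distinct neighbors $i$ and $k$. From a word $v$, erase all other letters. For each maximal nonempty $j$-free stretch that lies between two occurrences of $j$, note whether $i$ occurs in it. The resulting binary string $c(v)$ is invariant under equivalence. If $v$ contains $u$, then $c(u)$ is a contiguous substring of $c(v)$.

For the infinite word $I_1I_2\cdots$, these bits are independent, identically distributed and nondegenerate. For some $\eta>0$, the first $\lfloor t/2\rfloor$ letters supply at least $\lfloor\eta t\rfloor$ bits with probability tending to one. The possible strings $c(W_t)$ have only $e^{o(t)}$ substrings of that length. So with probability tending to one, $I_1\cdots I_{\lfloor t/2\rfloor}$ is contained in no possible value of $W_t$. Apply Theorem 5 with $\mathscr E_t$ the set of such words. □

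The fields of Theorem 3 have large state spaces and very small minimum probability. Corollary 6 is thus consistent with the mixing time comparison of Gaitonde and Mossel (2024), which carries the factor $\ln(1/\min\pi)$. The examples in the remaining sections have state spaces that depend only on $G$.

## 5. Convergence rates

Corollary 2 concerns a random number of steps. The next result concerns a fixed number, as the definition of $r$ requires. Its proof is deferred to the Appendix.

**THEOREM 7.** *For every field on $G$,*
$$r_6\ge\frac{r_1}{\kappa}\big(1-C\sqrt{r_1}\big).$$

The constant $C$ depends on the graph. A variant of Plan 6 admits an explicit bound, which is useful when $m$ is large and $\Delta$ is bounded. Put $\theta:=(\Delta+1)/\sqrt{2(m-1)}$.

**PLAN 7.**

- For $t=1,2,\dots$:
  - Draw $t$ fresh coordinates from $w$ and prune the resulting word.
  - Bring its length to $\lceil(\kappa+\theta)t\rceil+m$, by truncating it or by repeating its last letter.
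  - Perform the updates in this word.

**THEOREM 8.** *For every field on $G$, $r_7\ge r_1/(\kappa+\theta)$.*

PROOF. Repeating the last letter does not alter the matrix of a word. By (3) and (5), block $t$ is truncated with probability at most $e^{-t/(m-1)}\le\beta^t$. Its expected matrix therefore differs from $L^t$ by at most $2\beta^t$ in operator norm, and has norm at most $3\beta^t$ on mean-zero functions.

The blocks are independent, and an incomplete block acts as a contraction. If $n$ steps complete exactly $k$ blocks, then $n=(\kappa+\theta)k^2/2+O(k)$, and $Q^{(n)}$ has norm at most $3^k\beta^{k(k+1)/2}$ on mean-zero functions. Let $n\to\infty$. □

For example, on a large periodic square lattice Plan 7 multiplies the rate of uniform random selection by at least $5/4-o(1)$, uniformly over all fields.

To show that $1/\kappa$ cannot be increased, we construct a field that relaxes essentially only through nonredundant updates of one coordinate. Fix $i$ and a small $\delta>0$. Define $\pi^{i,\delta}$ on $\{0,1\}^m$ as follows. The bit $x_i$ is fair. Given $x_i$, the neighboring bits are independent, with

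$$\operatorname{pr}(x_j=1\mid x_i=0)=\delta^{1/d_i},\qquad\operatorname{pr}(x_j=0\mid x_i=1)=\delta^3,\qquad j\in\mathscr G_i .$$

The remaining bits are fair and independent of everything else. This is a ferromagnetic Ising model with external fields, whose nonzero couplings lie on the edges at $i$.

**PROPOSITION 9.** *Let $g_i:=2x_i-1$. For the field $\pi^{i,\delta}$:*

(a) $1-\beta\ge2\delta\kappa_i(1-o(1))$ *as $\delta\to0$.*

(b) *For all sufficiently small $\delta$ and every word $v$,*
$$\langle g_i,P_vg_i\rangle\ge\exp\{-2\delta\ell_i(v)-C\delta^2(|v|+1)\}.$$

This proof, too, is in the Appendix.

We combine these fields by means of a product principle. Suppose that $\pi$ is a product of independent *layers*, each carried by some of the coordinates, so that an update of $j$ redraws the part of every layer held at $j$. The *gap* of a layer is the infimum of $\sum_jw_j\|P_j^\perp f\|^2/\operatorname{var}f$ over nonconstant functions of that layer. Then

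$$1-\beta\ \ge\ \text{the smallest gap of a layer}. \tag{9}$$

To see this, split $L^2(\pi)$ into the orthogonal subspaces of functions that have mean zero in each of a specified set of layers and do not depend on the others. Each subspace is invariant under $L$. Also, $\|P_j^\perp f\|$ can only decrease if $P_j$ is replaced by the update of $j$ in a single layer. On a subspace with a nonempty specified set, use any layer in that set to obtain (9).

Let layer $i$ be the marginal of $\pi^{i,\delta/(2\kappa_i)}$ on $\{i\}\cup\mathscr G_i$, and let $\pi^\delta$ be the product of these $m$ layers. This is a field on $G$ in which coordinate $j$ holds $d_j+1$ bits. With $g_i$ now evaluated in layer $i$, put

$$g:=\sum_{i=1}^m\sqrt{\kappa_i/\kappa}\;g_i . \tag{10}$$

This function has mean zero and variance one. Along a fixed word the layers evolve independently. Proposition 9(b) and the convexity of the exponential therefore give, for every word $v$,

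$$\langle g,P_vg\rangle=\sum_i\frac{\kappa_i}\kappa\langle g_i,P_vg_i\rangle\ \ge\ \exp\Big\{-\frac{\delta\,\ell(v)}\kappa-C\delta^2(|v|+1)\Big\}. \tag{11}$$

Proposition 9(a), whose lower bound passes to the marginal, and (9) give

$$1-\beta\ge\delta(1-o(1)). \tag{12}$$

**THEOREM 10.** *For the fields $\pi^\delta$, as $\delta\to0$,*
$$r_1=\delta(1+o(1))\qquad\text{and}\qquad\sup r=\big(1/\kappa+o(1)\big)\,r_1,$$
*where the supremum is over all nonadaptive plans, including those that depend on $\delta$.*

PROOF. Since $\ell(v)\le|v|$, inequality (11) gives $\langle g,Q^{(n)}g\rangle\ge\exp\{-\delta n/\kappa-C\delta^2(n+1)\}$ for every plan. The left-hand side is at most a constant times $\max_{x,y}|Q^{(n)}(x,y)-\pi(y)|$. Hence $r\le\delta/\kappa+C\delta^2$.

For Plan 1, use (11), Jensen's inequality and $\mathrm EY_n\le\kappa n+m$ to obtain $r_1\le\delta+C\delta^2$. Expressions (4) and (12) give the matching lower bound on $r_1$. Theorem 7 shows that Plan 6 attains the asserted supremum asymptotically. □

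## 6. Variance considerations

Plan 6 does not produce the same sample path as Plan 1, so Corollary 2 does not determine its variance. The difference proves to be of lower order when $T_1$ is large.

**THEOREM 11.** *For every field on $G$ and every $g$ with mean zero and variance one,*
$$\big|\sqrt{T_6}-\sqrt{\kappa T_1}\big|\le C .$$
*In particular, $T_6/T_1\to\kappa$ as $T_1\to\infty$, uniformly over fields on $G$ and functions $g$.*

The proof appears in the Appendix. For the converse, one family of fields and functions serves against all nonadaptive plans.

**THEOREM 12.** *For the fields $\pi^\delta$ and the function* (10), *as $\delta\to0$,*
$$T_1=\frac2\delta(1+o(1))\qquad\text{and}\qquad\inf T=(\kappa+o(1))\,T_1,$$
*where the infimum is over all nonadaptive plans, including those that depend on $\delta$.*

PROOF. Suppose that all covariances at each lag $h\ge1$ are at least $ce^{-zh}$, where $0<c\le1$ and $z>0$. Since $1/(e^z-1)\ge1/z-1/2$,

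$$T\ge1+2c\sum_{h\ge1}e^{-zh}\ge2c/z. \tag{13}$$

By (11), every plan satisfies this hypothesis with $c=e^{-C\delta^2}$ and $z=\delta/\kappa+C\delta^2$. By Jensen's inequality and Proposition 1(c), Plan 1 satisfies it with $c=e^{-C\delta}$ and $z=\delta+C\delta^2$. Expressions (4) and (12) give $T_1\le(2/\delta)(1+o(1))$. Theorem 11 supplies the upper bound on the infimum. □

Against a plan that is fixed in advance, one bit per coordinate suffices. The same argument identifies the frequencies with which an optimal plan must update the coordinates.

**COROLLARY 13.** *Fix a nonadaptive plan that does not depend on the field, and put $\varphi_j:=\liminf n^{-1}\mathrm E\ell_j(J_1\cdots J_n)$. Let $i$ minimize $\varphi_i/\kappa_i$, and let $q$ be the minimum. Then $q\le1/\kappa$, with equality only if $\varphi_j=\kappa_j/\kappa$ for all $j$. For the Ising fields $\pi^{i,\delta}$ and the function $g_i$,*
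$$\limsup_{\delta\to0}\,r/r_1\le q,\qquad\limsup_{\delta\to0}\,T_1/T\le q .$$

PROOF. The assertions about $q$ follow from $\sum_j\varphi_j\le1$. Restrict $n$ to a subsequence along which $n^{-1}\mathrm E\ell_i(J_1\cdots J_n)\to\varphi_i$. Proposition 9(b) and Jensen's inequality give $r\le2\delta\varphi_i+C\delta^2$.

For a window of $h$ consecutive letters, $\ell_i$ exceeds by at most one the number of occurrences of $i$ in it that are nonredundant in the whole word. Each position lies in at most $h$ windows. The average of $\mathrm E\ell_i$ over the windows is therefore at most $1+h\varphi_i+o(1)$. Jensen's inequality at each lag, Fatou's lemma and the calculation (13) give $T\ge2e^{-C\delta}/(2\delta\varphi_i+C\delta^2)$. Now use (4) and Proposition 9(a). □

Relative to uniform random selection, a plan that updates each coordinate once in every $m$ steps has $q\le1+1/\Delta$. This covers Fishman's Plans 4 and 5, and it falls short of $1/\kappa$ whenever $G$ is not regular. On a large star, the graph of a simple hierarchical model, such a plan can guarantee almost no gain. Plan 6 guarantees a factor approaching two there, in the limit of slow convergence.

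## APPENDIX

The proofs of Theorems 7 and 11 share some preparation. After its first step, Plan 6 keeps $B$ in the family $\mathscr B$ of nonempty independent sets of $G$. From $B$, the next step updates $i\notin B$ with probability $w_i/(1-w(B))$.

This chain on $\mathscr B$ is irreducible, since drawing all coordinates in order of decreasing distance from a given $B'\in\mathscr B$ leads to $B'$. It is aperiodic, since if $i$ and $k$ are distinct neighbors of $j$, both $ij$ and $ikj$ lead from $\{j\}$ back to $\{j\}$. Let $\mu$ be its stationary law.

Let $\nu$ be the stationary law of $B$ observed after each draw rather than each step. Then $\nu(B)$ is proportional to $\mu(B)/(1-w(B))$. Under $\nu$, coordinate $i$ belongs to $B$ with probability $w_i/(w_i+w(\mathscr G_i))$, so $1-w(B)$ has mean $\kappa$. Hence

$$\nu(B)=\kappa\,\mu(B)/(1-w(B)). \tag{14}$$

Let $(B,J,B')$ be a stationary step, with $J$ the coordinate updated. Let $\mathscr H$ be the space of maps $\psi$ from $\mathscr B$ to the mean-zero functions in $L^2(\pi)$, with squared norm $\mathrm E\|\psi(B)\|^2$. When complex scalars are used, inner products are linear in the second argument. Define the contraction

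$$(K\psi)(B'):=\mathrm E[P_J\psi(B)\mid B'].$$

If $(B_n,S_n)$ has density $c_n(B)+\psi_n(B)(x)$ with respect to $\mu\times\pi$, where $\psi_n\in\mathscr H$, then $\psi_{n+1}=K\psi_n$. Expanding squares gives

$$\mathscr D(\psi):=\operatorname{Re}\langle\psi,(1-K)\psi\rangle=\tfrac12\mathrm E\big[\|P_J^\perp\psi(B)\|^2+\|P_J^\perp\psi(B')\|^2+\|P_J(\psi(B)-\psi(B'))\|^2\big].$$

The chain on $\mathscr B$ is irreducible, and every coordinate labels some step. Therefore, for all $A,A'\in\mathscr B$ and all $i$,

$$\|\psi(A)-\psi(A')\|+\|P_i^\perp\psi(A)\|\le C\sqrt{\mathscr D(\psi)}. \tag{15}$$

Since $\pi$ is positive, a function fixed by all $P_i$ is constant. Thus (15) shows that $1-K$ is invertible on $\mathscr H$.

For $A\in\mathscr B$, let $P_A$ be the product of the commuting projections $P_i$, $i\in A$. Let $\mathscr H_*$ consist of the $\psi\in\mathscr H$ with $P_A\psi(A)=\psi(A)$ for all $A$. The members of $B'\setminus\{J\}$ belong to $B$ and are not adjacent to $J$, so $K$ preserves $\mathscr H_*$.

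Write $\psi_\mu$ and $\psi_\nu$ for the averages of $\psi$ under $\mu$ and $\nu$. If $\psi\in\mathscr H_*$, then $P_i^\perp\psi(B)=0$ for $i\in B$. Hence (14) gives

$$((1-K)\psi)_\mu=\mathrm EP_J^\perp\psi(B)=\kappa^{-1}(1-L)\psi_\nu . \tag{16}$$

PROOF OF THEOREM 7. From any initial state, $\psi_1\in\mathscr H_*$. It therefore suffices to bound the eigenvalues of $K$ on $\mathscr H_*$. Let $K\psi=\rho\psi$, with $\psi\in\mathscr H_*$ and $\|\psi\|=1$, and put $\gamma:=1-|\rho|$. Since $P_J\psi(B')=\psi(B')$, we have $\mathrm E\langle\psi(B'),\psi(B)\rangle=\rho$. Consequently,

$$\mathrm E\|\psi(B)-\rho\psi(B')\|^2=1-|\rho|^2\le2\gamma .$$

Thus $\|\psi(B)-\rho\psi(B')\|\le C\sqrt\gamma$ for every possible step. Choose $A$ with $\|\psi(A)\|\ge1$. There are closed paths at $A$ of lengths $n_0$ and $n_0+1$, where $n_0$ depends only on $G$. They show that $1-\rho^{n_0}$ and $1-\rho^{n_0+1}$ are $O(\sqrt\gamma)$, and hence that $1-\rho=O(\sqrt\gamma)$. It follows that all values of $\psi$ lie within $O(\sqrt\gamma)$ of one another. In particular, $\langle\psi_\nu,\psi_\mu\rangle$ and $\|\psi_\nu\|^2$ both equal $1+O(\sqrt\gamma)$.

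Taking the inner product of $\psi_\nu$ with (16) gives

$$(1-\rho)\langle\psi_\nu,\psi_\mu\rangle=a,\qquad a:=\kappa^{-1}\langle\psi_\nu,(1-L)\psi_\nu\rangle\ge\kappa^{-1}(1-\beta)\|\psi_\nu\|^2 .$$

For $\gamma$ below a positive constant, this yields $1-\rho=a(1+O(\sqrt\gamma))$, with $a$ real. Since also $|1-\rho|=O(\sqrt\gamma)$,

$$\gamma\ge\operatorname{Re}(1-\rho)-\tfrac12|1-\rho|^2\ge\kappa^{-1}(1-\beta)(1-C\sqrt\gamma).$$

For larger $\gamma$, the inequality between the outer members holds after increasing $C$.

If $\gamma\ge r_1/\kappa$, no more is needed. Otherwise, substitute $\sqrt\gamma\le\sqrt{r_1/\kappa}$ and use $1-\beta\ge r_1(1-r_1)$. In either case, $-\ln|\rho|\ge\gamma\ge(r_1/\kappa)(1-C\sqrt{r_1})$. □

PROOF OF PROPOSITION 9. Write $d:=d_i$, $\alpha:=\delta^{1/d}$ and $\eta:=\delta^3$. A fair bit at coordinate $j$ is a layer with gap $w_j$. By (9), we may therefore ignore the coordinates outside $\{i\}\cup\mathscr G_i$ in part (a). They play no role in part (b).

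For (a), the form $\mathscr F:=\sum_jw_j\|P_j^\perp f\|^2$ is a sum over unordered pairs of states $x,y$ that differ in one coordinate $j$. Each pair contributes $(f(x)-f(y))^2$ times the conductance $w_j\pi(x)\pi(y)/(\pi(x)+\pi(y))$.

Let $\hat x$ be the constant state, $\mathbf 0$ or $\mathbf 1$, that agrees with $x$ at $i$. Aligning the neighbors with $x_i$ one at a time leads from $x$ to $\hat x$, and for small $\delta$ it never decreases $\pi$. Hence

$$\pi(x)(f(x)-f(\hat x))^2\le C\mathscr F. \tag{17}$$

Since $x_i$ is fair, it follows that

$$\sqrt{\operatorname{var}f}\le\tfrac12|f(\mathbf 1)-f(\mathbf 0)|+C\sqrt{\mathscr F}. \tag{18}$$

Let $z$ be the state with center 0 and all neighbors 1, and let $z^j$ result from $z$ by changing neighbor $j$ to 0. Then $\pi(z)=\delta/2$ and $\pi(z^j)=\delta(1-\alpha)/(2\alpha)$. The pairs $\{\mathbf 1,z\}$ and $\{z,z^j\}$ have conductances asymptotic to $w_i\delta/2$ and $w_j\delta/2$. With $p_j:=w_j/w(\mathscr G_i)$,

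$$f(\mathbf 1)-f(\mathbf 0)=\Big[f(\mathbf 1)-f(z)+\sum_{j\in\mathscr G_i}p_j\big(f(z)-f(z^j)\big)\Big]+\sum_{j\in\mathscr G_i}p_j\big(f(z^j)-f(\mathbf 0)\big).$$

By the Cauchy–Schwarz inequality, the square of the bracket is at most

$$(1+o(1))\frac{2\mathscr F}\delta\Big(\frac1{w_i}+\frac1{w(\mathscr G_i)}\Big)=(1+o(1))\frac{2\mathscr F}{\delta\kappa_i}.$$

By (17), the last sum is $O(\sqrt{\alpha\mathscr F/\delta})$, and $\alpha\to0$. Substitution in (18) gives $\operatorname{var}f\le(1+o(1))\mathscr F/(2\delta\kappa_i)$ uniformly in $f$, which is (a).

For (b), first observe that for small $\delta$,

$$\operatorname{pr}(x_i=0\mid\text{all neighbors are }1)=\frac\delta{\delta+(1-\eta)^d}\le\delta .$$

If exactly $k\ge1$ neighbors are 0, the conditional odds on $x_i=1$ are at most $\delta^{-1}(\eta\alpha/(1-\alpha))^k\le\delta^2$.

Precede $v$ by one update of each neighbor of $i$. Run two copies of the sampler along the extended word, from $\mathbf 1$ and from $\mathbf 0$. At each step they share a fresh uniform variable $U$, and each copy writes 1 when $U$ is at most its conditional probability of 1. The field is ferromagnetic, so the copies remain ordered. After the added updates their laws are $\pi(\cdot\mid x_i=1)$ and $\pi(\cdot\mid x_i=0)$. Thus $\langle g_i,P_vg_i\rangle$ is the probability that their centers differ at the end.

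Assign to each update of a neighbor the bit $\mathbf 1\{U\le\alpha\}$. Call an update of $i$ *final* if it ends a run of $i$ in the subword on $\{i\}\cup\mathscr G_i$. There are $\ell_i(v)$ final updates. Consider three events:

- $U\le1-\eta$ at every update of a neighbor;
- $\delta^2<U\le1-\delta$ at every final update;
- at every final update, the most recent bits of the $d$ neighbors are not all 1.

On their intersection, induction shows that the upper copy has all neighbors equal to 1, that the neighbors in the lower copy equal their most recent bits, and that each final update leaves the two centers at 1 and 0. The centers therefore differ at the end.

The second event is independent of the other two. Given the first, the bits are independent with mean $\alpha/(1-\eta)$, and the third is an intersection of $\ell_i(v)$ decreasing events. Theorem 0(b) gives

$$\langle g_i,P_vg_i\rangle\ge(1-\eta)^{|v|+d}\,\Big[(1-\delta-\delta^2)\big(1-\delta(1-\eta)^{-d}\big)\Big]^{\ell_i(v)}.$$

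Taking logarithms and using $\ell_i(v)\le|v|$ proves (b). □

PROOF OF THEOREM 11. The finite chain $(B_n,S_n)$ has stationary law $\mu\times\pi$, and it is irreducible because $\pi$ is positive. Its asymptotic variances thus do not depend on the initial law. Regard a real $F\in\mathscr H$ as a function of this chain, and put $\psi:=(1-K)^{-1}F$. The asymptotic variance of $F$ is

$$\sigma^2(F)=2\langle F,\psi\rangle-\|F\|^2,\qquad\text{where }\langle F,\psi\rangle=\mathscr D(\psi).$$

The function $\sigma$ is a seminorm. Write $g=F_1+F_2$, where $F_1(B):=P_Bg$ and $F_2(B):=(1-P_B)g$, so that $T_6=\sigma^2(F_1+F_2)$. Note that $\|(1-P_B)f\|\le\sum_{i\in B}\|P_i^\perp f\|$ for every $f$.

For $F=F_2$, inequality (15) gives

$$\mathscr D(\psi)=\mathrm E\langle g,(1-P_B)\psi(B)\rangle\le C\sqrt{\mathscr D(\psi)}.$$

Hence $\sigma(F_2)\le C$.

For $F=F_1$, both $F$ and $\psi$ lie in $\mathscr H_*$. By (15),

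$$\mathscr D(\psi)=\langle g,\psi_\mu\rangle=\langle g,\psi_\nu\rangle+O\big(\sqrt{\mathscr D(\psi)}\big).$$

Put $\phi:=(1-L)^{-1}g$ and $R:=\langle g,\phi\rangle$. Then $R=\sum_iw_i\|P_i^\perp\phi\|^2=(T_1+1)/2$. By (16),

$$\langle g,\psi_\nu\rangle=\langle\phi,(1-L)\psi_\nu\rangle=\kappa\,\mathrm E\langle P_B\phi,g\rangle=\kappa R+O(\sqrt R).$$

Therefore $|\mathscr D(\psi)-\kappa R|\le C(\sqrt{\mathscr D(\psi)}+\sqrt{\kappa R})$, so that $|\sqrt{\mathscr D(\psi)}-\sqrt{\kappa R}|\le C$. Since $\|F_1\|\le1$, this gives $\sigma(F_1)=\sqrt{\kappa T_1}+O(1)$. The triangle inequality for $\sigma$ completes the proof. □
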